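\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\sF}{\mathscr F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf Sharp Turnpike Error of Decentralized Controls in Scalar Mean-Field Linear-Quadratic Problems with Regime Switching}
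\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
This paper determines how closely $N$ agents can follow the turnpike of a mean-field linear-quadratic problem with regime switching when each agent observes only its own state and the regime. The states are scalar and start from zero, the noise is additive, the weights are positive, and the control, coupling and noise coefficients do not vanish. We assume that, under the mean-field feedback, the empirical mean expands in some regime and contracts in another. Let $p$ be the nonzero root of its moment Lyapunov exponent, with $p=0$ if there is none. The least long-run mean-square distance to the turnpike and the least excess ergodic cost are both $O(1/N)$ if and only if $p>2$. They have exact order $N^{-1}\log N$ for $p=2$, exact order $N^{-p/2}$ for $0<p<2$, and exact order $(\log N)^{-1-2/|p|}$ for $p<0$. For $p=0$ they equal $\exp(-\sqrt{2\log N})$ up to powers of $\log N$, whatever the coefficients. The lower bounds cover nonlinear, history-dependent and asymmetric controls.

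\paragraph{Keywords.} Turnpike property, mean-field control, regime switching, decentralized control, moment Lyapunov exponent.

\section{Introduction}

Let a complete probability space $(\Omega,\sF,\PP)$ carry one-dimensional Brownian motions $W,W^1,W^2,\dots$ and a Markov chain $\alpha(\cdot)$ on $\cM=\{1,\dots,m_0\}$, all mutually independent. The chain starts from a given state. Its generator $\Lambda=(\lambda_{\imath\jmath})$ satisfies $\lambda_{\imath\jmath}>0$ for $\imath\ne\jmath$, and its stationary law is $\pi$. We write $\{\sF^\alpha_t\}$ for its filtration and $\E^\alpha_t=\E[\,\cdot\,|\sF^\alpha_t]$. All coefficients below are real functions on $\cM$, evaluated at $\alpha(t)$.

Our starting point is the mean-field state equation
\begin{equation}\label{mf}
dX=\big(AX+\bar A\,\E^\alpha_t[X]+Bu\big)dt+\sigma\,dW,\qquad X(0)=0,
\end{equation}
with the cost functional
\begin{equation}\label{mfcost}
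J_T(u)=\E\int_0^T\Big(QX^2+Ru^2+\bar Q\,(\E^\alpha_t[X])^2+\bar R\,(\E^\alpha_t[u])^2\Big)dt .
\end{equation}
The following hypothesis is always in force.

\medskip\noindent{\bf (A1)} In every regime, $Q,\ Q+\bar Q,\ R,\ R+\bar R$ are positive and $B,\ \bar A,\ \sigma$ are nonzero.
\medskip

This problem belongs to the local-integrable case of Mei, Rachev and Wang \cite{MRW}. Their strong turnpike property says that the optimal pair on $[0,T]$ approaches a pair $(X_\infty,u_\infty)$ exponentially fast in $T-t$. They also show that this pair minimizes the ergodic cost, whose minimum we denote by $J^*_E$. In our setting $u_\infty=\Theta_1X_\infty$, for a gain $\Theta_1$ recalled in Section~\ref{sec:red}.

Equation \eqref{mf} models a large population in a common random environment. We ask how well the turnpike property carries over to that population. Write $\varphi^{(N)}=\frac1N\sum_{i=1}^N\varphi^i$ for an average over agents, and put $Z=X^{(N)}$. The $N$-agent system and its cost are
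\begin{gather}
dX^i=(AX^i+\bar AZ+Bu^i)dt+\sigma\,dW^i,\qquad X^i(0)=0,\label{state}\\
J^N_T(u)=\E\int_0^T\Big(\frac1N\sum_{i=1}^N\big(Q|X^i|^2+R|u^i|^2\big)+\bar QZ^2+\bar R|u^{(N)}|^2\Big)dt.\notag
\end{gather}
A {\it control} $u=(u^1,\dots,u^N)$ is progressively measurable for the filtration of $(W^1,\dots,W^N,\alpha)$ and satisfies $\E\int_0^T|u|^2dt<\infty$ for all $T$. It is {\it decentralized} if each $u^i$ is a measurable nonanticipative functional of $(X^i,\alpha)$. Different agents may use different functionals. Let $\cU^N$ be the set of decentralized controls. With $(X^i_\infty,u^i_\infty)$ denoting the turnpike driven by $W^i$, define
\[
\cE^N_T(u)=\frac1N\sum_{i=1}^N\E\int_0^T\Big(|X^i-X^i_\infty|^2+|u^i-u^i_\infty|^2\Big)dt .
\]

\noindent{\bf Problem (D-LQ)$^N$.} Find the order, as $N\to\infty$, of the {\it turnpike error} and of the {\it ergodic loss}
\begin{equation}\label{eN}
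e_N=\inf_{u\in\cU^N}\liminf_{T\to\infty}\frac{\cE^N_T(u)}T,\qquad
d_N=\inf_{u\in\cU^N}\liminf_{T\to\infty}\frac{J^N_T(u)}T-J^*_E .
\end{equation}

Turnpike theorems for stochastic and mean-field linear-quadratic (LQ) problems were obtained in \cite{SWY,SY}, and \cite{MRW} treats conditional mean-field terms together with regime switching. For finite populations, estimates uniform in the horizon were proved by Bayraktar and Jian \cite{BJ} in the LQ case with common noise, and by Wang and Yan \cite{WY} for nonlinear models. These two papers concern a planner who sees all the states. Decentralized controls that are asymptotically optimal for finite-horizon or discounted costs are constructed in \cite{HCM,HY}, and Markov jump parameters are considered in \cite{WZ17}. The work closest to ours is that of Wang and Zhang \cite{WZ19}, which allows the mean to enter the dynamics. On the infinite horizon they assume that the error in the mean is stable, after discounting, under the mean-field feedback (their assumption A4). They show that this particular feedback needs that assumption.

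We study what the {\it best} decentralized control achieves when such stability holds in some regimes and fails in others. If every agent uses $u^i=\Theta_1X^i$, then
\begin{equation}\label{defa}
dZ=aZ\,dt+\sigma\,dW^{(N)},\qquad a:=A+\bar A+B\Theta_1 .
\end{equation}
Our second hypothesis describes a situation that cannot arise without switching.

\medskip\noindent{\bf (A2)} The function $a$ takes both a positive and a negative value on $\cM$.
\medskip

Let $\gamma=\sum_\imath\pi_\imath a(\imath)$, and let $\mu(q)$ be the largest real eigenvalue of $\Lambda+q\,{\rm diag}(a)$. If $\gamma\ne0$, then $\mu$ has exactly one nonzero root $p$, and $p\gamma<0$. If $\gamma=0$, we put $p=0$. Under (A1)--(A2), Theorem~\ref{main} gives the following for both $e_N$ and $d_N$.

\medskip
$\bullet$ {\bf Contracting Case} ($p>0$). The order is exactly $N^{-p/2}$ for $p<2$ and exactly $N^{-1}\log N$ for $p=2$. For $p>2$ it is at most $N^{-1}$.

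\medskip
$\bullet$ {\bf Critical Case} ($p=0$). Both quantities equal $\exp\big(-\sqrt{2\log N}+O(\log\log N)\big)$. The leading term depends neither on the coefficients nor on the chain.

\medskip
$\bullet$ {\bf Expanding Case} ($p<0$). The order is exactly $(\log N)^{-1-2/|p|}$.
\medskip

Agents who observe $Z$ achieve $O(1/N)$ in all three cases, while the mean-field feedback has infinite ergodic cost whenever $p\le2$ (Remark~\ref{rem}). So the turnpike of \cite{MRW} can be approached with local information, but for $p\le0$ no decentralized control approaches it at a polynomial rate.

The rates come from the following mechanism. The mean has size $N^{-1/2}$ at first and is then multiplied by $e^{G(t)}$, where $G(t)=\int_0^ta(\alpha(s))ds$. Each agent can estimate it only with an error of order one. These errors average out, so the agents can reset the mean by acting on their estimates, but each pays for its own error. If they measure at a peak of $G$ and act after $G$ has fallen by $\delta$, this payment shrinks by the factor $e^{-2\delta}$. They must therefore weigh waiting for a deep fall against the risk that the mean becomes large first. The main work is to show that no other use of the information does better. Linear controls cannot be assumed optimal here, since the agents can signal to each other through the dynamics, as in Witsenhausen's example \cite{Wit}.

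Several ingredients are adapted from elsewhere. Our lower bound compares two independent populations. It combines random signs, as in Efron \cite{Efr}, with a change of measure in the spirit of Jabin and Wang \cite{JW}. The usefulness of time-varying laws in decentralized control goes back to Anderson and Moore \cite{AM}. The root $p$ is the tail index of Kesten \cite{Kes} and of de Saporta and Yao \cite{dSY}. The quantity $\Xi_L$ in Lemma~\ref{lem:neg} is modeled on Muckenhoupt's constant for Hardy's inequality \cite{Muc}, and Lemma~\ref{lem:zero} is an analogue of Lehoczky's drawdown formula \cite{Leh}. The versions that we need are proved below.

Section~\ref{sec:red} reduces both quantities in \eqref{eN} to a single functional. Section~\ref{sec:mean} studies the regime path and the empirical mean along it. The main theorem is stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:con} concludes.

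Throughout, $K$ and $c$ are positive constants that depend only on the coefficients and on $\Lambda$. They may change from line to line. We write $x\asymp y$ for $cy\le x\le Ky$. We take $N$ sufficiently large and put
\[
H=\tfrac12\log N .
\]

\section{Reduction of Problem (D-LQ)$^N$}\label{sec:red}

\subsection{Riccati Equations and the Turnpike}

Put $A_1=A$ and $A_2=A+\bar A$, and define $Q_k,R_k$ in the same way. Since $B\ne0$, the system is stabilizable. As the weights are positive, the algebraic Riccati equations
\begin{equation}\label{are}
\Lambda P_k+2A_kP_k+Q_k-B^2P_k^2/R_k=0,\qquad k=1,2,
\end{equation}
have unique positive solutions; see \cite[Section 2.3 and Proposition 3.1]{MRW}. Let $\Theta_k=-BP_k/R_k$. For \eqref{mf}--\eqref{mfcost}, the backward equations of \cite{MRW} have zero solution and the conditional mean of the turnpike vanishes. Hence
\[
dX^i_\infty=(A+B\Theta_1)X^i_\infty dt+\sigma dW^i,\quad X^i_\infty(0)=0,\quad u^i_\infty=\Theta_1X^i_\infty,
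\]
and $J_E^*=\sum_\imath\pi_\imath\sigma(\imath)^2P_1(\imath)$.

By \eqref{are}, $\Lambda P_k+2(A_k+B\Theta_k)P_k=-Q_k-R_k\Theta_k^2<0$. Suppose that $\zeta(0)=0$ and
$d\zeta=((A_k+B\Theta_k)\zeta+\varphi)dt+\epsilon\sigma dW^{(N)}$ with $\epsilon\in\{0,1\}$. It\^o's formula for $P_k\zeta^2$ then gives
\begin{equation}\label{stab}
\E\int_0^T\zeta^2dt\le K\Big(\E\int_0^T\varphi^2dt+\frac{\epsilon T}N\Big).
\end{equation}

\subsection{Moment Lyapunov Exponent}

We use the notation
\[
G(t)=\int_0^ta(\alpha(s))ds,\quad \Phi=e^{G},\quad \Psi(t)=1+\int_0^t\Phi^2ds,\quad \tau_x=\inf\{t\ge0:G(t)=x\}.
\]
Since $G$ is Lipschitz, $\Phi$ varies by a bounded factor on each interval of length one. The processes
\[
U=\Psi/\Phi^2,\qquad V(t)=\Phi(t)^2\Big(1+\int_0^t\Phi^{-2}ds\Big)
\]
start at $1$ and solve $U'=1-2aU$ and $V'=1+2aV$. Therefore $U,V\ge c$.

By the Perron--Frobenius theorem, $\mu(q)$ is a simple eigenvalue with a positive right eigenvector $r_q$, which we choose continuous in $q$. The process $e^{qG(t)-\mu(q)t}r_q(\alpha(t))$ is a martingale. Thus, for fixed $q$ and any initial regime $\imath$,
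\begin{equation}\label{mom}
\E_\imath e^{qG(t)}\asymp e^{\mu(q)t},\qquad t\ge0 .
\end{equation}
In particular $\mu$ is convex. Moreover $\mu(0)=0$, $\mu'(0)=\gamma$, and $\mu(q)\ge\lambda_{\imath\imath}+qa(\imath)$ for each $\imath$. Under (A2), $\mu(q)\to\infty$ as $q\to\pm\infty$. This justifies the definition of $p$. For $p\ne0$, it also shows that $\mu$ is negative strictly between $0$ and $p$, and positive outside the closed interval between them. For $p=0$ we have $\mu\ge0$.

\subsection{Orthogonal Decomposition}

Given a control, put $v^i=u^i-\Theta_1X^i$. Then
\begin{equation}\label{Z}
dZ=(aZ+Bv^{(N)})dt+\sigma\,dW^{(N)} .
\end{equation}
Define
\[
f(t)=\E\Big[Z(t)^2+\frac1N\sum_{i=1}^N|v^i(t)|^2\,\Big|\,\sF^\alpha_\infty\Big],\qquad \cC(T)=\E\int_0^Tf(t)dt .
\]
The process $f$ is obtained by integrating out the Brownian motions. Hence $f(t)$ depends only on the path of $\alpha$ up to time $t$.

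\begin{proposition}\label{prop:red}
Under {\rm (A1)}, every control satisfies
\begin{gather}
c\,\cC(T)-KT/N\le\cE^N_T(u)\le K\cC(T),\label{red1}\\
\liminf_{T\to\infty}\frac{J_T^N(u)}T-J^*_E\ge c\liminf_{T\to\infty}\frac{\cC(T)}T-\frac KN,\label{red2}\\
\limsup_{T\to\infty}\frac{J_T^N(u)}T-J^*_E\le K\limsup_{T\to\infty}\frac{\cC(T)}T+\frac KN.\label{red3}
\end{gather}
\end{proposition}

\begin{proof}
The difference $\zeta^i=X^i-X^i_\infty$ satisfies
\[
d\zeta^i=\big((A+B\Theta_1)\zeta^i+Bv^i+\bar AZ\big)dt,\qquad u^i-u^i_\infty=\Theta_1\zeta^i+v^i .
\]
So \eqref{stab} gives the upper bound in \eqref{red1}. For the lower bound, solve the second identity for $v^i$ and write $Z=\zeta^{(N)}+X^{(N)}_\infty$. By \eqref{stab}, $\E\int_0^T|X_\infty^{(N)}|^2dt\le KT/N$.

Next we split each state into $X^i-Z$ and $Z$, which is the finite-population form of the decomposition in \cite{MRW}. Let $\Pi=P_1\frac1N\sum_i(X^i-Z)^2+P_2Z^2$. It\^o's formula and \eqref{are} give
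\begin{equation}\label{square}
J^N_T(u)+\E\Pi(T)=\E\int_0^T\sigma^2\Big(P_1+\frac{P_2-P_1}N\Big)dt+\mathcal X(T),
\end{equation}
where
\[
\mathcal X(T)=\E\int_0^T\Big(\frac{R_1}N\sum_i(v^i-v^{(N)})^2+R_2\varphi^2\Big)dt,\qquad \varphi=v^{(N)}+(\Theta_1-\Theta_2)Z .
\]
Clearly $\mathcal X\le K\cC$. The drift of $Z$ equals $(A_2+B\Theta_2)Z+B\varphi$, so \eqref{stab} gives $\cC(T)\le K(\mathcal X(T)+T/N)$. The first term on the right of \eqref{square} is $J^*_ET+O(1+T/N)$. Since $\Pi\ge0$, we obtain \eqref{red3}.

Finally, let $j(T)=J_T^N(u)$. As $Q_1,Q_2>0$, there is $K_0$ with $\E\Pi(T)\le K_0j'(T)$ for almost all $T$. Suppose that $\cC(T)\ge\rho T$ for all large $T$. By \eqref{square},
\[
j+K_0j'\ge(J_E^*+c\rho-K/N)T-C,
\]
with $C$ independent of $T$. Multiplying by $e^{T/K_0}$ and integrating gives the same bound for $j$ itself, with another $C$. This proves \eqref{red2}.
\end{proof}

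\begin{remark}\label{rem}
The centralized control $u^i=\Theta_1(X^i-Z)+\Theta_2Z$ has $\mathcal X=0$, and hence $\cC(T)\le KT/N$. For the mean-field feedback $v=0$, formulas \eqref{defa} and \eqref{mom} give
\[
\E Z(t)^2\asymp\frac1N\int_0^te^{\mu(2)s}ds .
\]
Under (A2), this is $O(1/N)$ uniformly in $t$ if $p>2$, and it tends to infinity with $t$ if $p\le2$.
\end{remark}

\section{Asymptotic Behavior of the Empirical Mean}\label{sec:mean}

In this section we assume (A1)--(A2).

\subsection{Falls of the Regime Path}

The first two lemmas involve only the chain.

\begin{lemma}\label{lem:neg}
Let $p<0$ and $\theta=|p|/2$. The following hold for every initial regime.

{\rm (i)} For $L\ge1$, let $\Xi_L=\sup_{t\le L}\Psi(t)\int_t^\infty\Phi^{-2}ds$. Then $\PP(\Xi_L>x)\le KLx^{-\theta}$ for all $x>0$.

{\rm (ii)} There is a constant $K_*$ such that, for every $\delta>0$, the first time at which $\max_{s\le t}G(s)-G(t)=\delta$ has mean at most $K_*e^{|p|\delta}$.
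\end{lemma}

\begin{proof}
(i) Let $I=\int_0^\infty\Phi^{-2}dt$. We first show that
\begin{equation}\label{tail}
\PP(I>x)\le Kx^{-\theta},
\end{equation}
and we may assume $x\ge1$. The martingale $e^{pG}r_p(\alpha)$ gives $\PP(\tau_{-n}<\infty)\le Ke^{-2\theta n}$. Let $I_n$ be the integral of $\Phi^{-2}$ over $[\tau_{-n},\tau_{-n-1})$, and put $m=1+\theta$. On that interval $y:=-G-n\le1$, so $e^{2my}\le Ke^{\theta y}$. Minkowski's inequality, the strong Markov property and \eqref{mom} give
\[
\|I_n\|_{L^m}\le Ke^{2n}\,\PP(\tau_{-n}<\infty)^{1/m}\int_0^\infty e^{\mu(-\theta)t/m}dt\le Ke^{2n/m},
\]
because $\mu(-\theta)<0$. Hence
\[
\PP(I>x)\le\PP(\tau_{-n}<\infty)+\PP\Big(\sum_{j<n}I_j>x\Big)\le Ke^{-2\theta n}+Ke^{2n}x^{-1-\theta}.
\]
Choosing $n$ with $e^{2n}\asymp x$ proves \eqref{tail}.

We also have $\sup_t\E U(t)^{\theta-1}\le K$. For $\theta\le1$ this follows from $U\ge c$. For $\theta>1$ we use
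\[
U(t)\le K\sum_{j=0}^{\lfloor t\rfloor}e^{-2(G(t)-G(t-j))} .
\]
The moment of order $\theta-1$ of the $j$th term is at most $Ke^{-cj}$, by \eqref{mom}. The claim follows by subadditivity if $\theta\le2$, and by Minkowski's inequality otherwise.

Now put $\Xi(t)=\Psi(t)\int_t^\infty\Phi^{-2}ds$. By \eqref{tail}, $\PP(\Xi(t)>x\,|\,\sF_t^\alpha)\le K(U(t)/x)^\theta$. Suppose that $\Xi(t_*)>2x$ for some $t_*\le L$. If $\Psi(t_*)\le2$, then $I>x$. Otherwise $\Xi>x$ while $\Psi$ increases from $\Psi(t_*)/2$ to $\Psi(t_*)$. Since $(\log\Psi)'=1/U$, this forces $\int_0^L\one_{\{\Xi>x\}}U^{-1}dt\ge\log2$. Consequently
\[
\PP(\Xi_L>2x)\le Kx^{-\theta}+Kx^{-\theta}\int_0^L\E U(t)^{\theta-1}dt\le KLx^{-\theta}.
\]

(ii) Fix $x_0$ with $e^{-|p|x_0}\max r_p\le\frac12\min r_p$. By optional stopping of $e^{pG}r_p(\alpha)$, the process $G$ leaves $(-\delta,x_0)$ at the bottom with probability at least $ce^{-|p|\delta}$. The exit time has mean at most $K$, since
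$\PP(\tau_{x_0}>t)\le\PP(G(t)<x_0)\le Ke^{\mu(p/2)t}$.
Repeat this experiment from each exit point. The expected total time up to the first exit at the bottom is at most $Ke^{|p|\delta}$, and by then a fall of size $\delta$ has occurred.
\end{proof}

For $p=0$ we let $G$ climb in unit steps. Given integers $n\ge2$ and $n_0\ge1$, put
\begin{equation}\label{delta}
\delta_k=\sqrt{n-k+n_0},\qquad 0\le k\le n .
\end{equation}
Step $k$ begins at $\tau_k$. It {\it succeeds} if $G$ then reaches $k+1$ before $k-\delta_k$, and it {\it fails} otherwise. Let $E_k$ be the event that steps $0,\dots,k-1$ succeed.

\begin{lemma}\label{lem:zero}
Let $p=0$. The following hold for every initial regime.

{\rm (i)} $\PP\big(\sup_{t\le H^4}|G(t)|\le2H\big)\le e^{-H}$ for large $N$.

{\rm (ii)} There is a constant $n_0$ such that, for all $0\le j\le k\le n$, on the event $E_j$,
\[
n^{-K}e^{-2(\delta_j-\delta_k)}\le\PP(E_k\,|\,\sF^\alpha_{\tau_j})\le n^{K}e^{-2(\delta_j-\delta_k)} .
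\]
\end{lemma}

\begin{proof}
Since $\gamma=0$, there is $g:\cM\to[0,\infty)$ with $\Lambda g=-a$. Then $G+g(\alpha)$ is a martingale. In regime $\imath$, its predictable bracket grows at rate $\sum_\jmath\lambda_{\imath\jmath}(g(\jmath)-g(\imath))^2$. This rate is positive because $g$ is not constant. So the exit time of $G$ from $[-4H,4H]$ has mean at most $KH^2$. Markov's inequality, applied on successive intervals of length $2KH^2$, bounds the probability in (i) by $2^{-cH^2}$.

For (ii), consider step $k$. Let $\imath$ be the regime at its beginning, $\jmath$ the regime at its end, and $S$ the event of success. Optional stopping gives
\[
\delta_k+g(\imath)=\E\big[\one_S(\delta_k+1+g(\jmath))\big]+\E\big[\one_{S^c}\,g(\jmath)\big].
\]
It follows first that $\PP(S^c)\le K/\delta_k$. Put $\phi_k=1+g/\delta_k$, so that $1\le\phi_k\le K$. Divide the identity by $\delta_k+1$, and note that $1/(\delta_k+1)-1/\delta_{k+1}=O(\delta_k^{-2})$. If $n_0$ is large enough, we get
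\[
\E[\one_S\,\phi_{k+1}(\jmath)]=\frac{\delta_k}{\delta_k+1}\phi_k(\imath)+O(\delta_k^{-2})
=\phi_k(\imath)\exp\big(-\delta_k^{-1}+O(\delta_k^{-2})\big).
\]
Iterate this with the strong Markov property. Since $\sum_{l=j}^{k-1}\delta_l^{-1}=2(\delta_j-\delta_k)+O(1)$ and $\sum_{l<n}\delta_l^{-2}=O(\log n)$, assertion (ii) follows.
\end{proof}

\subsection{A Lower Bound along a Regime Path}

Fix $u\in\cU^N$. We freeze the whole path of $\alpha$, choose a starting time, and freeze the Brownian paths up to that time. We shift the starting time to $0$ and define $G,\Phi,\Psi$ from there. For almost every frozen value we obtain system \eqref{state} with deterministic coefficients and deterministic initial states. In it, $v^i$ is a nonanticipative functional of $X^i$ alone.

Take a second, independent copy of this frozen system, marked by tildes, and put
\[
D=Z-\widetilde Z,\qquad w=v^{(N)}-\widetilde v^{(N)} .
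\]
For a positive deterministic step function $\omega$ on $[0,L]$, let
\[
\kappa(t)=\int_0^t\frac\omega N\sum_{i=1}^N\big(|v^i|^2+|\widetilde v^i|^2\big)ds .
\]
The next lemma says that a cheap decentralized control can respond only weakly to the mean.

\begin{lemma}\label{lem:info}
Let $h=\bar A/\sigma$, $h_*=\max_\cM|h|$ and $K_1=16+4h_*^2$. For every $\eta>0$, with probability at least $0.95$, either $\kappa(L)\ge\eta$ or
\begin{equation}\label{gain}
\int_0^t\omega w^2ds\le K_1\eta\Big(\int_0^tD^2ds+\frac5N\Big)\qquad\text{for all }t\in[0,L].
\end{equation}
\end{lemma}

\begin{proof}
{\it Step 1: a symmetric reference law.} Use the coordinates $y^i=\int_0^\cdot\sigma^{-1}dX^i$ and $\widetilde y^i=\int_0^\cdot\sigma^{-1}d\widetilde X^i$. As $\sigma$ is a step function, $y^i$ determines $X^i$ pathwise. We have
\[
dy^i=\big(b^i(t,y^i)+hZ\big)dt+dW^i,\qquad d\widetilde y^i=\big(b^i(t,\widetilde y^i)+h\widetilde Z\big)dt+d\widetilde W^i,
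\]
with the same functional $b^i=\sigma^{-1}((A+B\Theta_1)X^i+Bv^i)$ in both equations.

Let $\kappa_0(t)=\int_0^t\sum_i(|X^i|^2+|\widetilde X^i|^2)ds$, and choose $C$ so large that $\kappa_0(L)\ge C$ has probability at most $0.01$. Let $\chi(t)$ be the indicator of $\{\kappa(t)<\eta,\ \kappa_0(t)<C\}$. Multiply all $2N$ drifts by $\chi$. The resulting process agrees with the original one until $\chi$ vanishes, and it has no drift afterwards. Denote its law on $C([0,L];\mathbb R^{2N})$ by $\widehat\PP$. Its drift is uniformly bounded in $L^2(0,L)$. By Girsanov's theorem, $\widehat\PP$ has the usual exponential density with respect to Wiener measure.

Define $\QQ$ by the exponential density for the drifts
\[
\chi\big(b^i(t,y^i)+\tfrac12h(Z+\widetilde Z)\big),\qquad \chi\big(b^i(t,\widetilde y^i)+\tfrac12h(Z+\widetilde Z)\big).
\]
For any one index $i$, exchanging $y^i$ and $\widetilde y^i$ exchanges $(X^i,v^i)$ and $(\widetilde X^i,\widetilde v^i)$. It leaves the other agents, $\chi$ and $Z+\widetilde Z$ unchanged. Hence it preserves $\QQ$.

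{\it Step 2: random signs.} Consider the vectors $\xi_i=\chi\sqrt\omega\,(v^i-\widetilde v^i)$ in $L^2(0,L)$. They satisfy $\sum_i\|\xi_i\|^2\le2N\eta$. By Step 1, their joint law under $\QQ$ is unchanged when they are multiplied by independent uniform signs $\epsilon_i$. Fix the $\xi_i$, let $\mathsf g$ be a standard Gaussian vector in their span, and put $\lambda=1/(4N\eta)$. Then
\[
\E_\epsilon e^{\frac\lambda2\|\sum\epsilon_i\xi_i\|^2}
=\E_{\mathsf g}\E_\epsilon e^{\sqrt\lambda\sum\epsilon_i\langle\mathsf g,\xi_i\rangle}
\le\E_{\mathsf g}e^{\frac\lambda2\sum\langle\mathsf g,\xi_i\rangle^2}
=\prod_j(1-\lambda s_j)^{-1/2}\le\sqrt2 .
\]
Here the $s_j\ge0$ are the eigenvalues of $\sum_i\xi_i\otimes\xi_i$, and $\lambda\sum_js_j\le\frac12$. Put $\mathcal A(t)=N\int_0^t\chi\omega w^2ds$. As $\mathcal A(L)=\frac1N\|\sum_i\xi_i\|^2$, we obtain
\begin{equation}\label{subg}
\QQ\big(\mathcal A(L)>x\big)\le\sqrt2\,e^{-x/(8\eta)} .
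\end{equation}

{\it Step 3: change of measure.} Put $\mathcal I(t)=N\int_0^t\chi D^2ds$ and $\varsigma_r=\inf\{t:\mathcal I(t)\ge r\}\wedge L$. The drifts of $\widehat\PP$ and $\QQ$ differ by a vector of squared length $\frac N2\chi h^2D^2$. Therefore the density $d\widehat\PP/d\QQ$, stopped at $\varsigma_r$, has second moment at most $e^{h_*^2r/2}$ under $\QQ$. The Cauchy--Schwarz inequality and \eqref{subg} give
\[
\widehat\PP\big(\mathcal A(\varsigma_r)>K_1\eta r\big)\le\big(\sqrt2\,e^{-K_1r/8}e^{h_*^2r/2}\big)^{1/2}=2^{1/4}e^{-r}.
\]
The sum over integers $r\ge5$ is less than $0.02$. Outside the union of these events, given $t$, take the least integer $r\ge5$ that exceeds $\mathcal I(t)$. Then $t\le\varsigma_r$, so $\mathcal A(t)\le K_1\eta(\mathcal I(t)+5)$. When $\chi(L)=1$, this is \eqref{gain} for the original process.
\end{proof}

A weak response cannot stop the mean from growing. The following proposition makes this quantitative. Its constant does not depend on the regime path.

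\begin{proposition}\label{prop:low}
Let $u\in\cU^N$. The following holds for almost every path of $\alpha$ and every starting time, shifted to $0$. Take a partition $0=t_0<\dots<t_n=L$ with $L\ge1$, positive numbers $\omega_0,\dots,\omega_{n-1}$, and $\nu\in\{0,\frac12\}$. Put
\[
\beta=\max_{k<n}\Psi(t_{k+1})^{\nu/2}\sum_{j=k}^{n-1}\Big(\frac{\Psi(t_{j+1})^{1-\nu}}{\omega_j}\int_{t_j}^{t_{j+1}}\Phi^{-2}dt\Big)^{1/2},\qquad
\Gamma=\frac{\int_0^L\Psi^\nu\Phi^{-2}dt}{\int_0^L\Phi^{-2}dt}.
\]
Then
\begin{equation}\label{low}
\beta^2\Gamma\sum_{k=0}^{n-1}\omega_k\int_{t_k}^{t_{k+1}}f\,dt+\frac{\Psi(L)^\nu}{\Phi(L)^2}\Big(1+N\int_{L-1}^Lf\,dt\Big)\ge c .
\end{equation}
\end{proposition}

\begin{proof}
We work with the two frozen copies and let $\omega=\omega_k$ on $[t_k,t_{k+1})$. By \eqref{Z}, the process $M=D/\Phi$ satisfies
\[
M(t)=M^0(t)+\int_0^t\frac{Bw}\Phi ds,\qquad M^0(t)=\int_0^t\frac\sigma\Phi\,d\big(W^{(N)}-\widetilde W^{(N)}\big).
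\]
The variable $M^0(L)$ is centered Gaussian. Its variance $\Sigma^2$ satisfies $\Sigma^2\asymp\frac1N\int_0^L\Phi^{-2}dt\ge c/N$. Put $\psi=\Psi^{\nu/2}$ and
\[
\mathfrak m=N^{-1/2}+\sup_{s\le L}\psi(s)|M(s)|,\qquad
\mathfrak n=N^{-1/2}+\sup_{s\le L}\psi(s)|M^0(L)-M^0(s)| .
\]
Since $\psi$ is nondecreasing, integration by parts bounds the last supremum by $2\sup_s|\int_s^L\psi\,dM^0|$. Doob's inequality and $\Gamma\ge1$ then give
\begin{equation}\label{noise}
\E\,\mathfrak n^2\le K\Gamma\Sigma^2 .
\end{equation}

Suppose that \eqref{gain} holds. Since $D^2\le\mathfrak m^2\Psi'\Psi^{-\nu}$, its right side is at most $K\eta\,\mathfrak m^2\Psi(t)^{1-\nu}$. Apply the Cauchy--Schwarz inequality on each $[t_j,t_{j+1}]$ and sum. By the definition of $\beta$,
\[
\psi(s)\int_s^L\frac{|Bw|}\Phi dt\le\varepsilon\,\mathfrak m\quad\text{for all }s\le L,\qquad\text{where }\varepsilon=K\beta\sqrt\eta .
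\]
Expressing $M(s)$ through $M(L)$ gives $\mathfrak m\le\psi(L)|M(L)|+\mathfrak n+\varepsilon\mathfrak m$. If $\varepsilon\le\frac12$, it follows that
\begin{equation}\label{back}
|M^0(L)|\le|M(L)|+\varepsilon\mathfrak m\le2\psi(L)|M(L)|+2\varepsilon\mathfrak n .
\end{equation}

Take $\eta=\eta_0/(\beta^2\Gamma)$. By \eqref{noise}, we can choose the constant $\eta_0$ so that $\varepsilon\le\frac12$ and so that $2\varepsilon\mathfrak n\le\Sigma/8$ with probability at least $0.9$. Also $|M^0(L)|\ge\Sigma/4$ with probability at least $0.8$. By Lemma~\ref{lem:info} and \eqref{back}, with probability at least $\frac12$, either $\kappa(L)\ge\eta$ or $\psi(L)|M(L)|\ge\Sigma/16$. Markov's inequality yields
\[
\beta^2\Gamma\,\E\kappa(L)+N\frac{\Psi(L)^\nu}{\Phi(L)^2}\,\E D(L)^2\ge c .
\]
Finally $\E D(L)^2\le2\E Z(L)^2$. Solving \eqref{Z} on $[t,L]$ and averaging over $t\in[L-1,L]$, we find
\[
\E Z(L)^2\le K\,\E\int_{L-1}^L\big(Z^2+|v^{(N)}|^2\big)dt+K/N .
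\]
Averaging over the frozen Brownian past gives \eqref{low}.
\end{proof}

\subsection{Resetting Controls}

A {\it rule} consists of a bounded stopping time $\tau$ of the chain, an $\sF^\alpha_\tau$-measurable time $s\in[0,\tau]$, and a number $\ell\ge0$, such that
\begin{equation}\label{rule}
\tau-s\le\ell\qquad\text{and}\qquad G\ge G(\tau)\ \text{ on }[s,\tau].
\end{equation}
The agents will act at time $\tau$, using what they observed just before time $s$. Define
\[
\cK=e^{-2(G(s)-G(\tau))}+\frac{1+\ell}N\Big(V(\tau)+\int_0^\tau V\,dt\Big).
\]

\begin{proposition}\label{prop:up}
Suppose that a rule satisfies $\E_\imath\cK\le\rho\,\E_\imath(\tau+2)$ for all $\imath\in\cM$. Then some $u\in\cU^N$ has $\limsup_{T\to\infty}\cC(T)/T\le K\rho$. In this control all agents use the same functional, and it is linear in the agent's own path.
\end{proposition}

\begin{proof}
We divide time into consecutive cycles. In local time a cycle is $[-1,\tau+1]$. The rule is applied to the chain from local time $0$, and $G(0)=0$. On $[-1,\tau]$ put $v^i=0$. At time $\tau$, agent $i$ computes from its own path
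\[
m^i=\int_{s-1}^s\frac{dX^i-(A+B\Theta_1)X^idt}{\bar A\,\Phi}.
\]
On $(\tau,\tau+1]$ it uses $v^i=-\Phi\,m^i/B$. This defines a decentralized law and its state process, one phase after another.

Condition on $\alpha$, and write $\E^\alpha$ for the conditional expectation. Let
\[
M^0(t)=\frac{Z(-1)}{\Phi(-1)}+\int_{-1}^t\frac\sigma\Phi\,dW^{(N)} .
\]
By \eqref{state} and \eqref{Z},
\begin{equation}\label{reset}
m^i=\int_{s-1}^sM^0dt+\int_{s-1}^s\frac{\sigma\,dW^i}{\bar A\Phi},\qquad
\frac{Z(t)}{\Phi(t)}=M^0(t)-(t-\tau)^+m^{(N)} .
\end{equation}
In particular,
\[
\frac{Z(\tau+1)}{\Phi(\tau+1)}=\int_{s-1}^s\big(M^0(\tau+1)-M^0(t)\big)dt-\int_{s-1}^s\frac{\sigma\,dW^{(N)}}{\bar A\Phi}.
\]
The value $Z(-1)$ has cancelled. Using \eqref{rule}, we obtain
\[
\E^\alpha Z(\tau+1)^2\le\frac KN\int_{s-1}^{\tau+1}\frac{\Phi(\tau)^2}{\Phi(t)^2}dt\le\frac{K(1+\ell)}N .
\]
So this bound also holds at the start of every cycle. It follows that $\Phi^2\,\E^\alpha|M^0|^2\le K(1+\ell)V/N$ on $[0,\tau]$. On $[-1,0]$ and $[\tau,\tau+1]$ the same bound holds with $V(\tau)$ in place of $V$. Since $\E^\alpha|M^0(t)|^2$ is nondecreasing, \eqref{reset} gives
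\[
\Phi(\tau)^2\,\E^\alpha|m^i|^2\le\frac{K(1+\ell)}NV(\tau)+Ke^{-2(G(s)-G(\tau))} .
\]
Thus the integral of $f$ over a cycle is at most $K\cK$. Whether a cycle starts before time $T$ is known at its start. Summing over these cycles and using the strong Markov property, we get $\cC(T)\le K\rho\,(T+\|\tau\|_\infty+2)$. This also shows that the control is square-integrable on bounded intervals.
\end{proof}

\section{Sharp Turnpike Error}\label{sec:main}

We can now solve Problem (D-LQ)$^N$.

\begin{theorem}\label{main}
Suppose that {\rm (A1)} and {\rm (A2)} hold, and let $\rho_N$ denote either $e_N$ or $d_N$. For all sufficiently large $N$, the following are true.

{\rm (i)} If $p>2$, then $|\rho_N|\le K/N$. If $p=2$, then $\rho_N\asymp N^{-1}\log N$. If $0<p<2$, then $\rho_N\asymp N^{-p/2}$.

{\rm (ii)} If $p=0$, then
\[
(\log N)^{-K}e^{-\sqrt{2\log N}}\le\rho_N\le(\log N)^{K}e^{-\sqrt{2\log N}} .
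\]

{\rm (iii)} If $p<0$, then $\rho_N\asymp(\log N)^{-1-2/|p|}$.

The same statements hold with $\limsup$ in place of $\liminf$ in \eqref{eN}.
\end{theorem}

\begin{proof}
The case $p>2$ follows from Proposition~\ref{prop:red} and Remark~\ref{rem}. All the other rates are of larger order than $1/N$. By Proposition~\ref{prop:red}, it suffices to prove them for $\cC(T)/T$.

For the upper bounds we choose rules in Proposition~\ref{prop:up}. For the lower bounds we fix $u\in\cU^N$ and divide time into consecutive windows. The length $\tau$ of a window is a stopping time of the restarted chain, with $c\le\tau\le L$ for a deterministic $L$. Suppose that, conditionally on the regime path before the window,
\begin{equation}\label{window}
\cR:=\E\int_0^\tau f\,dt\ge\rho\,\E\tau .
\end{equation}
Summing over the windows that start before time $T-L$ gives
\begin{equation}\label{sum}
\cC(T)\ge\rho\,(T-L).
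\end{equation}
So we only need \eqref{window}. In its proofs, time is counted from the start of the window, and probabilities are conditional on the earlier regime path.

\medskip\noindent{\it Contracting Case, upper bound.}
Let $0<p\le2$. Take $s=\tau=\inf\{t:V(t)=N\}\wedge N$ and $\ell=0$. Then $\cK\le2+\frac1N\int_0^\tau Vdt$. Dynkin's formula gives
\begin{equation}\label{dynkin}
\E_\imath\big[r_q(\alpha(\tau))V(\tau)^{q/2}\big]=r_q(\imath)+\E_\imath\int_0^\tau r_q(\alpha)\Big(\mu(q)V^{q/2}+\frac q2V^{q/2-1}\Big)dt .
\end{equation}
Take $q=p$. As $V\ge c$, we get $N^{p/2}\PP_\imath(\tau<N)\le K\E_\imath(\tau+2)$. Also $N\PP_\imath(\tau=N)\le\E_\imath\tau$. Hence
\[
1\le KN^{-p/2}\,\E_\imath(\tau+2).
\]
If $p<2$, then $\mu(2)>0$, and \eqref{dynkin} with $q=2$ gives $\E_\imath\int_0^\tau Vdt\le KN$. So Proposition~\ref{prop:up} applies with $\rho=KN^{-p/2}$.

If $p=2$, take $q=2-1/\log N$. Convexity gives $\mu(q)\le\mu(1)/\log N<0$, and $V\le KV^{q/2}$ on $[0,\tau]$. Now \eqref{dynkin} gives $\E_\imath\int_0^\tau Vdt\le K(\log N)\,\E_\imath(\tau+2)$. So we may take $\rho=KN^{-1}\log N$.

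\medskip\noindent{\it Contracting Case, lower bound.}
Let $\PP^*$ be the law with density process
\[
\mathcal L(t)=e^{pG(t)}r_p(\alpha(t))/r_p(\alpha(0)).
\]
Under $\PP^*$, $\alpha$ is a Markov chain with rates $\lambda_{\imath\jmath}r_p(\jmath)/r_p(\imath)$. The form of the density gives $\PP^*(\tau_{-x}<\infty)\le Ke^{-px}$. By \eqref{mom}, $\E^*e^{-pG(t)/2}\le Ke^{-ct}$, and hence $\PP^*(\tau_{j+1}-\tau_j>t)\le Ke^{-ct}$. We can therefore fix a constant $x_0$ such that, for every $n$, the event
\[
F_n=\big\{\tau_n<\tau_{-x_0}\text{ and }\tau_{j+1}-\tau_j\le x_0\sqrt{n-j}\ \text{ for }0\le j<n\big\}
\]
has $\PP^*(F_n)\ge\frac12$.

Use the window $\tau=\tau_{-x_0}\wedge H^2$. Then $\E\tau\le K$, because $\PP(G(t)>-x_0)\le Ke^{\mu(p/2)t}$. For $n\le\lceil H\rceil$ we have $\tau_n\le\tau$ on $F_n$.

On $F_n$, apply Proposition~\ref{prop:low} with $t_j=\tau_j$, $\omega_j=e^{p(n-j)}$ and $\nu=0$. This is allowed once $n\ge\max|a|$, since then $\tau_n\ge1$. Writing $l=n-j$, we have
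\[
\Psi(\tau_{j+1})\le1+\sum_{k\le j}x_0\sqrt{n-k}\,e^{2k+2}\le K\sqrt l\,e^{2j},\qquad
\int_{\tau_j}^{\tau_{j+1}}\Phi^{-2}dt\le K\sqrt l\,e^{-2j+K\sqrt l}.
\]
Thus $\beta\le K\sum_{l\ge1}\sqrt l\,e^{K\sqrt l-pl/2}\le K$, and $\Gamma=1$. On $[\tau_j,\tau_{j+1}]$ we have $G\le j+1$, so $1\le\omega_j\le Ke^{pn}/\mathcal L$. For $n$ at least some constant $n_1$, the term $\Phi(\tau_n)^{-2}=e^{-2n}$ in \eqref{low} can be absorbed in the right side. Therefore, on $F_n$,
\[
c\le e^{pn}\int_0^\tau\frac f{\mathcal L}\,dt+Ne^{(p-2)n}\int_{\tau_n-1}^{\tau_n}\frac f{\mathcal L}\,dt .
\]
Since $f$ is adapted, $\E^*\int_0^\tau(f/\mathcal L)dt=\cR$. Put $\cR_n=\E^*[\one_{F_n}\int_{\tau_n-1}^{\tau_n}(f/\mathcal L)dt]$. The intervals $[\tau_n-1,\tau_n]$ have bounded overlap, so $\sum_n\cR_n\le K\cR$. We have shown that
\[
c\le e^{pn}\cR+Ne^{(p-2)n}\cR_n,\qquad n_1\le n\le\lceil H\rceil .
\]
For $p<2$, the choice $n=\lceil H\rceil$ gives $\cR\ge cN^{-p/2}$. For $p=2$, summing over $n$ gives $\cR\ge cH/N$. Since $\E\tau\le K$, this proves \eqref{window} with the required rates.

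\medskip\noindent{\it Critical Case, upper bound.}
Use the steps defined by \eqref{delta} with $n=\lfloor H-3\sqrt H\rfloor$. Then $\sqrt H-K\le\delta_0\le\sqrt H$. Let $\tau$ be the earliest of the first failure, the time $\tau_n$, and the time $\ell=H^4$. If $\tau$ is the failure of step $k$, put $s=\tau_k$, so that $G(s)-G(\tau)=\delta_k$. Otherwise put $s=\tau$. This is a rule. By Lemma~\ref{lem:zero},
\[
\E_\imath e^{-2(G(s)-G(\tau))}\le\sum_{k<n}\PP_\imath(E_k)e^{-2\delta_k}+\PP_\imath(E_n)+e^{-H}\le H^Ke^{-2\sqrt H}.
\]
On $[0,\tau]$ we have $-\delta_0\le G\le n$. Hence
\[
V/N\le(1+H^4)e^{2(n+\delta_0-H)}\le2H^4e^{-4\sqrt H}.
\]
So Proposition~\ref{prop:up} applies with $\rho=H^Ke^{-2\sqrt H}$. Note that $2\sqrt H=\sqrt{2\log N}$.

\medskip\noindent{\it Critical Case, lower bound.}
Now use \eqref{delta} with $n=\lceil H\rceil$, and take windows of length $H^4$. By Lemma~\ref{lem:zero}, the event $F=E_n\cap\{\tau_n\le H^4\}$ has probability at least $H^{-K}e^{-2\sqrt H}$. On $F$,
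\[
\Psi(\tau_{k+1})\le KH^4e^{2k},\qquad\int_{\tau_k}^{\tau_{k+1}}\Phi^{-2}dt\le H^4e^{-2k+2\delta_k}.
\]
Apply Proposition~\ref{prop:low} with $t_k=\tau_k$, $\omega_k=e^{2\delta_k}$ and $\nu=0$. Then $\beta\le KH^5$, $\Gamma=1$ and $\Phi(\tau_n)^{-2}\le1/N$. Hence
\[
\sum_{k<n}e^{2\delta_k}\int_{\tau_k}^{\tau_{k+1}}f\,dt\ge H^{-K}\qquad\text{on }F .
\]
The $k$th integral is determined by the regime path up to time $\tau_{k+1}$. Conditioning at that time and using Lemma~\ref{lem:zero}(ii), we find
\[
\E\Big[\one_F\int_{\tau_k}^{\tau_{k+1}}f\,dt\Big]\le H^Ke^{-2\delta_{k+1}}\,\cR .
\]
Since $\delta_k-\delta_{k+1}\le1$, it follows that $\cR\ge H^{-K}\PP(F)$. This is \eqref{window} with $\rho=H^{-K}e^{-2\sqrt H}$.

\medskip\noindent{\it Expanding Case, upper bound.}
Let $\ell=(\log N)/(4\max|a|)$ and $\varepsilon=2^{-1-2/|p|}$. For $j\ge1$, define an interval $I_j$ and a number $\Delta_j$ by
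\[
I_j=\big[\ell(1-2^{-j}),\,\ell(1-2^{-j-1})\big],\qquad K_*e^{|p|\Delta_j}=\varepsilon\,\ell\,2^{-j-1}.
\]
Let $j_*$ be the first index with $\Delta_{j_*}\le0$. For $j=1,\dots,j_*-1$ in turn, watch for $G$ to fall by $\Delta_j$ from its running maximum within $I_j$. Let $\tau$ be the first time this happens, and let $s$ be the last earlier time at which that maximum was attained. If it never happens, put $s=\tau=\ell$. This is a rule, and $\tau\ge\ell/2$.

By Lemma~\ref{lem:neg}(ii) and Markov's inequality, each interval passes without such a fall with conditional probability at most $\varepsilon$. Therefore
\[
\E_\imath e^{-2(G(s)-G(\tau))}\le\sum_{j=1}^{j_*}\varepsilon^{j-1}e^{-2\Delta_j}
\le K\ell^{-2/|p|}\sum_{j\ge1}\big(\varepsilon\,2^{2/|p|}\big)^j\le K\ell^{-2/|p|}.
\]
On $[0,\ell]$ we have $V\le(1+\ell)\sqrt N$, so the rest of $\cK$ is at most $K\ell^3/\sqrt N$. Thus Proposition~\ref{prop:up} applies with $\rho=K\ell^{-1-2/|p|}$.

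\medskip\noindent{\it Expanding Case, lower bound.}
Take windows of length $L=(2/\gamma)\log N$. Almost surely $G(t)/t\to\gamma>0$, so $\Psi(t)^{1/2}\Phi(t)^{-2}=e^{-(\gamma+o(1))t}$. Together with Lemma~\ref{lem:neg}(i), this shows that with probability at least $\frac12$,
\begin{equation}\label{good}
\Xi_L\le KL^{2/|p|}\qquad\text{and}\qquad\Psi(t)^{1/2}\Phi(t)^{-2}\le Ke^{-\gamma t/2}\quad\text{for all }t\ge0 .
\end{equation}
On this event, apply Proposition~\ref{prop:low} with $\nu=\frac12$ and all $\omega_k=1$. Define the partition by $\Psi(t_k)=4^k$ for as long as $t_k<L$, and end it at $L$. Then
\[
\Psi(t_{j+1})^{1/2}\int_{t_j}^{t_{j+1}}\Phi^{-2}dt\le2^{j+1}4^{-j}\,\Xi_L,
\]
so that
\[
\beta\le\max_k2^{(k+1)/2}\sum_{j\ge k}\big(2^{1-j}\,\Xi_L\big)^{1/2}\le K\sqrt{\Xi_L}.
\]
By \eqref{good}, $\Gamma\le K$ and $\Psi(L)^{1/2}\Phi(L)^{-2}\le K/N$. So \eqref{low} gives $\int_0^Lf\,dt\ge cL^{-2/|p|}$ on this event. This proves \eqref{window} with $\rho=cL^{-1-2/|p|}$, and with it the theorem.
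\end{proof}

\begin{remark}
The lower bounds already apply on finite horizons. All the windows above have length at most $H^4$. Let $p\le2$. By \eqref{red1} and \eqref{sum}, $\cE^N_T(u)/T$ obeys the lower bounds of Theorem~\ref{main} for every $T\ge(\log N)^4$ and every decentralized control, even one designed for that horizon. Suppose that one seeks a finite-population turnpike estimate of the form
\[
\frac1N\sum_{i=1}^N\E\Big(|X^i(t)-X^i_\infty(t)|^2+|u^i(t)-u^i_\infty(t)|^2\Big)\le C\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big)+\varepsilon_N
\]
for all $0\le t\le T<\infty$, with decentralized controls that may depend on $T$. Then $\varepsilon_N$ obeys the same lower bounds, even if $C$ and $\lambda>0$ depend on $N$.
\end{remark}

The next example shows that the mean-field optimal pair gives no indication of which case occurs.

\begin{example}
Take two regimes with $\lambda_{12}=\lambda_{21}=1$. Let $A=\bar Q=\bar R=0$ and $B=Q=R=\sigma=1$. Then $P_1=1$, $\Theta_1=-1$ and $a=\bar A-1$. For every choice of $\bar A$, the turnpike is $dX_\infty=-X_\infty dt+dW$ and $J_E^*=1$. Since
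\[
\det\big(\Lambda+q\,{\rm diag}(a)\big)=q\big(q\,a(1)a(2)-a(1)-a(2)\big),
\]
we have $p=1/a(1)+1/a(2)$ under (A2). With $\bar A(1)=3$, Theorem~\ref{main} gives the following.
\[
\begin{array}{c|ccc}
\bar A(2)&-3&-1&1/3\\ \hline
p&1/4&0&-1\\
\text{order of }e_N\text{ and }d_N&\ N^{-1/8}\ &\ e^{-\sqrt{2\log N}}(\log N)^{O(1)}\ &\ (\log N)^{-3}
\end{array}
\]
\end{example}

\section{Concluding Remarks}\label{sec:con}

The hypotheses of \cite{MRW} give an exponential turnpike for the mean-field problem. Under (A1)--(A2), we have shown that the accuracy with which a decentralized population can follow it is governed by a further quantity, the root $p$. The best accuracy is polynomial in $N$ for $p>0$, is $e^{-\sqrt{2\log N}}$ up to logarithmic factors for $p=0$, and is a power of $1/\log N$ for $p<0$.

We have not determined the leading constants, nor the power of $\log N$ in the critical case. The proofs also use scalar states in an essential way. For vector states $\Phi$ becomes a product of random matrices, and a fall may occur in some directions but not in others. The corresponding rates are not addressed here.

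\end{document}
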